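# The $MAP/M/s+G$ Call Center Model with Discrete Patience Times: Hardness of Computing First Passage Times to High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast first passage probabilities of the $MAP/M/s+G$ queue can be computed to $L$ bits when the patience time takes $K$ values. For such patience times, Gursoy, Mehr, and Akar obtain the steady state exactly, but first passage times only approximately. We show that the second problem is #P-hard, already for the $M/M/s+G$ queue with any fixed rational rates and any fixed number of servers. Under the Exponential Time Hypothesis (ETH), its worst-case cost is $2^{\Omega(\sqrt{L\log K})}$.

We also give a matching algorithm for the $MAP/M/s+G$ queue. Its cost is $2^{O(\sqrt{L\log K})}$ times a polynomial in $K$, $L$, the numbers of servers and phases, and the rates, where the time unit bounds the horizon, the threshold, and the patience values. When all levels lie on a grid of spacing $1/N$, the cost is $N$ times such a polynomial, and the exponent of $N$ is optimal under the Strong ETH. The results cover upward passage of the virtual and actual waiting times, as well as the transient distribution of the virtual waiting time.

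## 1 Introduction

Callers who wait too long hang up, and the distribution of their patience is a main input of call center models; see Gans, Koole, and Mandelbaum [1]. The steady state of these models is well understood. Baccelli and Hebuterne [2] solve the $M/M/s+G$ queue, whereas Choi, Kim, and Zhu [3] allow a Markovian Arrival Process (MAP) with deterministic patience. Gursoy, Mehr, and Akar [4] reduce the $MAP/M/s+G$ queue to a multi-regime Markov fluid queue. If the patience time takes $K$ values, their steady-state solution is exact and needs a number of arithmetic operations linear in $K$.

The work [4] also considers the probability that the virtual or the actual waiting time reaches a threshold within a deterministic horizon. Here the horizon is replaced by an Erlang or a Concentrated Matrix Exponential (CME) random variable of order $\ell$, so that the answer is approximate even for discrete patience. The Erlang variance is of order $1/\ell$, and Battagliola and Peralta [5] construct CME distributions with variance $O(\ell^{-2})$. The error bound of Horváth et al. [6] is a power of this variance, and hence guarantees $L$ correct bits at order $\ell=2^{O(L)}$. Deniskin and Poloni [7] obtain accurate inversion with far fewer transform evaluations for matrix-exponential functions and for first return times of fluid queues with level-independent parameters. One may therefore hope that a better clock or inversion rule would solve the first passage problem of [4] in time polynomial in $K$ and $L$.

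In this paper, we show that no such method exists unless every #P function is computable in polynomial time. Under ETH, we prove a worst-case lower bound of $2^{\Omega(\sqrt{L\log K})}$ (Theorem 1). Poisson arrivals and a single server suffice, since the computation is encoded entirely in the patience distribution and the horizon. As a second contribution, we attain this bound for the $MAP/M/s+G$ queue, up to the constant in the exponent and a factor polynomial in $K$, $L$, the model dimensions, and the normalized rates (Theorem 2). The bounds concern growing precision and do not conflict with the good accuracy observed in [4] at a few digits.

Earlier hardness results for queues include those of Papadimitriou and Tsitsiklis [8] and of Yan and Varma [9], which concern optimal control of networks. We are not aware of a previous lower bound for the problem of [4], which has one queue and no control. Closest in spirit is the proof by Dyer and Frieze [10] that volume is #P-hard, where subset sums appear as breakpoints of a piecewise polynomial. We use this idea, together with a trade-off between the number and the length of lists of the kind used by Pătraşcu and Williams [11]. Our expansion is a multiple reflection series in the manner of Bremmer [12], based on the Riccati decoupling of Chang [13]. The algorithm combines the classical subtraction of singularities, for which see Eckhoff [14], with the Fourier series method surveyed by Abate and Whitt [15].

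Section 2 collects the complexity preliminaries. Section 3 describes the queue and the singularities of its transient probabilities. The lower and upper bounds are proved in Section 4. Section 5 gives two examples, and Section 6 concludes.

## 2 Subset Sum and Complexity Assumptions

Algorithms are deterministic, time is measured in bit operations, and logarithms are binary. ETH states that 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$ for some $\delta>0$. The Strong ETH (SETH) states that for each $\delta<1$ there is a $k$ for which $k$-SAT cannot be solved in time $O(2^{\delta n})$.

Subset Sum asks whether some subset of $n$ positive integers, called items, has a given sum $y$. We use three known facts.

- **(F1)** Counting such subsets is #P-hard.
- **(F2)** Under ETH, there is $\delta>0$ such that Subset Sum with $O(n)$-bit numbers cannot be solved in time $O(2^{\delta n})$.
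- **(F3)** Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum cannot be solved in time $O(y^{1-\varepsilon}2^{\delta n})$.

The textbook reduction from 3-SAT [16] preserves the number of solutions, and its numbers of items and digits are linear in the number of variables plus clauses. It gives (F1) by Valiant [17], and (F2) by the sparsification lemma of Impagliazzo, Paturi, and Zane [18]. Fact (F3) is due to Abboud et al. [19].

## 3 The $MAP/M/s+G$ Queue and Its Transient Solution

Calls arrive according to a $MAP(C,D)$ of order $m$, and $E=C+D$. There are $s$ exponential servers of rate $\mu$, service is in order of arrival, and $\nu=s\mu$. The patience time $A$ takes at most $K$ finite values, called atoms, where $K\ge2$. We write $g(x)=\Pr\{A>x\}$.

We use the Markov description of the virtual waiting time $V(t)$ given in [4]. While $V(t)=x>0$, it decreases at unit rate. An arrival is then successful with probability $g(x)$, in which case $V$ jumps up by an exponential amount of rate $\nu$.

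While $V(t)=0$, the state records the MAP phase and the number $i\in\{0,\dots,s-1\}$ of busy servers. It evolves with the block tridiagonal subgenerator $Q$ whose $i$th block row is $(i\mu I,\;C-i\mu I,\;D)$. Level zero is entered with $i=s-1$, and an arrival finding $i=s-1$ causes an exponential jump of rate $\nu$.

Fix an initial state with $V(0)=a$ and a threshold $b>a$. Let $\kappa=\inf\{t:V(t)\ge b\}$, and let $\tilde\kappa$ be the first epoch of a successful arrival that finds $V(t^-)\geq b$. Throughout, $G$ denotes any one of the right-continuous functions
$$G_v(t)=\Pr\{\kappa>t\},\qquad G_a(t)=\Pr\{\tilde\kappa>t\},\qquad G_w(t)=\Pr\{V(t)\le b\}.$$
The first two are the complements of the first passage distributions of [4].

The computational problem is to return $G(\tau)$ within $2^{-L}$. The integer $L$ is given in unary, and all model parameters and the horizon $\tau$ are rationals of at most $L$ bits. We choose the time unit so that $b$, $\tau$, and all atoms are at most $1$, and put
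$$\Lambda=\big\lceil 2\nu+2\max_j|C_{jj}|\big\rceil .$$
We let $N$ be the least positive integer for which $a$, $b$, and all atoms are multiples of $1/N$.

### 3.1 Transform Equations

Let $0=x_0<\dots<x_{\bar K}$ be the distinct values among $0$, $a$, $b$, and the atoms, omitting those above $b$ in the case of $G_v$. Thus $\bar K\le K+2$. Regime $l$ is the interval $(x_{l-1},x_l)$, of length $\Delta_l$, on which $g$ equals a constant $g_l$.

For $\operatorname{Re}z>0$, let $U(x)$ be the vector of Laplace transforms of $G$ for initial level $x>0$, indexed by the initial phase. Let $v$ be the corresponding vector for the $ms$ states at level zero, and let
$$W(x)=\int_x^\infty\nu e^{-\nu(x'-x)}U(x')\,dx'.$$
The transform $\hat G(z)$ is an entry of $v$ or of $U(a)$. In regime $l$, the backward equations read
$$U'=(C_l-z)U+D_lW+f_l,\qquad W'=\nu(W-U).\tag{1}$$
Here $C_l=C+(1-g_l)D$, $D_l=g_lD$, and $f_l=\mathbf 1$, with two exceptions for regimes above $b$: there $D_l=0$ for $G_a$, and $f_l=0$ for $G_w$. Both $U$ and $W$ are continuous at interior boundaries, and values at the two ends are understood as limits from inside.

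Let $J$ embed $\mathbb C^m$ as the last block of $\mathbb C^{ms}$. The boundary conditions are
$$v=(z-Q)^{-1}\big(\mathbf 1+JDW(0)\big),\qquad U(0)=J^Tv,\tag{2}$$
$$W(x_{\bar K})=\begin{cases}0&\text{for }G_v,\\ (z+\nu-E)^{-1}\big(\nu U(x_{\bar K})+\mathbf 1\big)&\text{for }G_a,\\ (z+\nu-E)^{-1}\nu U(x_{\bar K})&\text{for }G_w.\end{cases}\tag{3}$$
The last two cases follow by integrating (1) above $x_{\bar K}$, where $g=0$.

### 3.2 Singularities of the Transient Probabilities

Write $\zeta=1/z$. For $R\ge1$, let $\mathcal A_R$ be the Banach algebra of formal series
$$\sum_{q\ge0}\sum_{u\ge0}c_{q,u}\,\zeta^qe^{-zu}\qquad\text{with finite norm}\qquad\sum_{q,u}|c_{q,u}|R^{-q}.$$
We call the integer $q$ the *order* and the real number $u$ the *delay* of a term. Matrices carry the maximum row sum norm. Evaluation at a point $z$ with $\operatorname{Re}z>0$ and $|z|\ge R$ is a homomorphism that does not increase norms.

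These values determine the series. Indeed, if they all vanish and $q$ is the lowest order present, then $\sum_uc_{q,u}e^{-zu}\to0$ along $\operatorname{Re}z=1$. Averaging against $e^{zu}$ along this line gives $c_{q,u}=0$ for every $u$.

Put $R=72\bar K\Lambda^2$. Let $\Sigma_q$ be the set of sums of at most $2q$ differences $x_j-x_i$ with $i\le j$.

**Lemma 1.** *For $\operatorname{Re}z>0$ and $|z|\ge R$,*
$$\hat G(z)=\sum_{q\ge1}\sum_{u\in\Sigma_q}c_{q,u}z^{-q}e^{-zu},\qquad\text{where}\quad\sum_{q,u}|c_{q,u}|R^{-q}\le1.\tag{4}$$

*Proof.* Let $\delta=4\Lambda/R$. In each regime, consider the equations
$$P_l=\zeta(D_l+C_lP_l-\nu P_l+\nu P_l^2),\qquad S_l=\zeta(\nu I-\nu S_l+S_lC_l+S_lD_lS_l).\tag{5}$$
On the unit ball of $m\times m$ matrices over $\mathcal A_R$, both right-hand sides have norm and Lipschitz constant at most $\delta<1$. Hence (5) has solutions of norm at most $\delta$, which are power series in $\zeta$ without constant term. Let $\phi_l=(z-C_l-D_l)^{-1}f_l$. Substitution shows that
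$$\begin{pmatrix}U\\W\end{pmatrix}(x)=\begin{pmatrix}\phi_l\\\phi_l\end{pmatrix}+\begin{pmatrix}I\\S_l\end{pmatrix}e^{(C_l-z+D_lS_l)(x-x_{l-1})}\alpha_l+\begin{pmatrix}P_l\\I\end{pmatrix}e^{-\nu(I-P_l)(x_l-x)}\beta_l\tag{6}$$
solves (1). It is the general solution, since $\begin{pmatrix}I&P_l\\S_l&I\end{pmatrix}$ is invertible.

Write $U_l=U(x_l)$, $W_l=W(x_l)$, $\Phi_l=e^{(C_l+D_lS_l)\Delta_l}$, and $\Psi_l=e^{-\nu(I-P_l)\Delta_l}$. At the two ends of the regime, (6) gives
$$\begin{aligned}\alpha_l&=U_{l-1}-P_l\Psi_l\beta_l-\phi_l,&\quad U_l&=e^{-z\Delta_l}\Phi_l\alpha_l+P_l\beta_l+\phi_l,\\ \beta_l&=W_l-e^{-z\Delta_l}S_l\Phi_l\alpha_l-\phi_l,& W_{l-1}&=\Psi_l\beta_l+S_l\alpha_l+\phi_l.\end{aligned}$$
Substitute $U_0=J^Tv$ and add (2) and (3). We obtain a linear system $Y=(T_0+T_1)Y+Y_0$ for the vector $Y$ of all unknowns, where $T_0$ collects the terms of order zero.

The matrix $T_0$ acts along the two chains
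$$v\to\alpha_1\to U_1\to\dots\to U_{\bar K},\qquad W_{\bar K}\to\beta_{\bar K}\to W_{\bar K-1}\to\dots\to W_0.$$
Its blocks are $J^T$, $I$, $e^{-z\Delta_l}e^{C_l\Delta_l}$, and $e^{-\nu\Delta_l}I$, each of norm at most $1$. Thus $T_0^{2\bar K+1}=0$, and $\tilde T=(I-T_0)^{-1}$ has norm at most $3\bar K$. Every entry of $\tilde T$ is a constant times some $e^{-z(x_j-x_i)}$ with $i\le j$.

The resolvents in $\phi_l$, (2), and (3) have norm at most $2/R$. Since $C_l$ and $-\nu I$ generate contraction semigroups, the perturbation series for the exponential gives
$$\|\Phi_l-e^{C_l\Delta_l}\|,\ \|\Psi_l-e^{-\nu\Delta_l}I\|\le e^{\Lambda\delta}-1\le2\Lambda\delta\le 1.$$
It follows that $\|T_1\|\le3\Lambda\delta$ and $\|Y_0\|\le\delta$. Hence $\|\tilde TT_1\|\le1/2$ and $\|\tilde TY_0\|\le1/6$. Both in $\mathcal A_R$ and at each admissible $z$, the system therefore has the unique solution
$$Y=\sum_{j\ge0}(\tilde TT_1)^j\,\tilde TY_0,\qquad\|Y\|\le1.\tag{7}$$
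The $j$th summand has order at least $j+1$, and its delays are sums of at most $2j+1$ differences. As $\hat G$ is an entry of $Y$, (4) follows. ∎

For $r\ge1$, define the piecewise polynomial
$$G_r(t)=\sum_{q\le r}\ \sum_{u\le t}c_{q,u}\frac{(t-u)^{q-1}}{(q-1)!}.$$
Let $H_r=G-G_r$ for $t\geq 0$, and $H_r=0$ for $t<0$.

**Lemma 2.** *The function $H_r$ is of class $C^{r-1}$ on $\mathbb R$, and*
$$|\hat H_r(z)|\le\frac{2R^{2r+1}}{|z|^{r+1}}\quad(\operatorname{Re}z\ge1),\qquad|H_r^{(j)}(t)|\le R^{2r+1}e^t\quad(0\le j<r).\tag{8}$$
*Consequently, for each $d\ge0$, the jump of $G^{(d)}$ at $u>0$ equals $c_{d+1,u}$, and $|G^{(d+1)}|\le6R^{2d+5}$ on $(0,1)\setminus\Sigma_{d+2}$.*

*Proof.* Let $\operatorname{Re}z\ge1$. If $|z|\ge R$, then (4) gives $|\hat H_r|\le(R/|z|)^{r+1}$. If $|z|\le R$, then $|\hat H_r|\le|\hat G|+|\hat G_r|\le1+R^r$. This proves the first bound.

Fourier inversion on $\operatorname{Re}z=1$ now represents $H_r$ almost everywhere, and hence everywhere by right-continuity. We may differentiate $j\le r-1$ times under the integral. Since $\int|z|^{-2}|dz|=\pi$ on this line, the second bound follows.

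For the last two claims, take $r=d+2$ and note that every derivative of $G_r$ is bounded by $R^re^t$ outside $\Sigma_r$. ∎

## 4 Complexity of First Passage Times for the $MAP/M/s+G$ Queue

### 4.1 Lower Bounds

In this subsection, arrivals are Poisson with rate $\lambda$ and the system starts empty. The parameters $s,\lambda,\mu,b$ are fixed, and implied constants may depend on them. By a change of time unit, we may assume $b=1/2$.

The patience law has $K-1$ atoms in $(0,b)$, each of mass $p=1/(2K-2)$. The remaining mass $1/2$ is placed at $b$ for $G_v$ and $G_w$, and at $2b$ for $G_a$. We first expand $\hat G$ for any such law. We then position the atoms so that one jump of one derivative of $G$ counts the solutions of a sum problem.

**Expansion over intervals.** Below, $O(\zeta^j)$ denotes a convergent power series in $\zeta$ alone that is divisible by $\zeta^j$. We work in $\mathcal A_{R'}$ with $R'\ge R$ as large as needed. By uniqueness of expansions, the resulting coefficients are those of (4).

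Below $b$, the functions $\bar U=1-zU$ and $\bar W=1-zW$ solve the homogeneous form of (1). By (2), $\mathbf 1-zv=\lambda(z-Q)^{-1}J\,\bar W(0)$. Since $Q$ is tridiagonal with superdiagonal $\lambda$,
$$1-z\hat G=(\lambda\zeta)^s(1+O(\zeta))\,\bar W(0),\qquad\bar U(0)=O(\zeta)\,\bar W(0).\tag{9}$$

We shall only need delays below $b$, so we discard all terms of delay at least $b$. This is legitimate because they form a closed ideal. The condition at $b$ then takes the form
$$\bar W(b)=O(\zeta)\,\bar U(b)+\rho\,\zeta^{\iota}(1+O(\zeta)).\tag{10}$$
For $G_v$ and $G_w$, this is (3), with $\rho=1$ and $\iota=0$. For $G_a$, put $\chi=\lambda/(2z+\lambda)$. Then
$$\bar U(x)=\chi+(\bar U(b)-\chi)e^{-(z+\lambda/2)(x-b)}\quad(b\le x\le2b),$$
and $\bar U(x)=\bar U(2b)e^{-z(x-2b)}$ for $x\ge2b$. Integrating and discarding multiples of $e^{-zb}$, we get
$$\bar W(b)=\chi(1-e^{-\nu b})+\frac{\nu(\bar U(b)-\chi)}{z+\nu+\lambda/2}+\frac{\nu\chi e^{-\nu b}}{z+\nu}.$$
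Thus (10) holds with $\rho=\lambda(1-e^{-\nu b})/2$ and $\iota=1$.

In a regime $l$ below $b$, write $(\bar U,\bar W)=\alpha(x)(1,S_l)+\beta(x)(P_l,1)$. From (5),
$$P_l=\lambda g_l\zeta+O(\zeta^2),\qquad S_l=\nu\zeta-\nu(\nu+\lambda g_l)\zeta^2+O(\zeta^3).$$
By (6), crossing the regime upward multiplies $\alpha$ by $e^{-z\Delta_l}e^{-\lambda g_l\Delta_l}(1+O(\zeta))$ and $\beta$ by $e^{\nu\Delta_l}(1+O(\zeta))$. At an atom in $(0,b)$ we have $g_{l+1}=g_l-p$, and continuity multiplies $(\alpha,\beta)^T$ by
$$\frac1{1-P_{l+1}S_{l+1}}\begin{pmatrix}1-P_{l+1}S_l&P_l-P_{l+1}\\S_l-S_{l+1}&1-S_{l+1}P_l\end{pmatrix}=\begin{pmatrix}1+O(\zeta)&\lambda p\zeta+O(\zeta^2)\\-\nu\lambda p\zeta^2+O(\zeta^3)&1+O(\zeta)\end{pmatrix}.$$
By (9), the initial vector is $(\alpha,\beta)=\bar W(0)\,(O(\zeta),\,1+O(\zeta))$. Condition (10) becomes $O(\zeta)\alpha(b)+(1+O(\zeta))\beta(b)=\rho\zeta^\iota$.

Expand the product of these matrices by choosing the component $\alpha$ or $\beta$ in each regime. A choice is described by the family $\mathcal I$ of maximal closed intervals on which $\alpha$ is chosen. This can be any family of disjoint nondegenerate intervals in $[0,b]$ with endpoints among the $x_l$. Let $|\mathcal I|$ be its total length. Factoring out the term of the empty family and using (9), we obtain
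$$1-z\hat G=\frac{\lambda^s\rho\,e^{-\nu b}\,\zeta^{s+\iota}(1+O(\zeta))}{1+\sum_{\mathcal I\ne\emptyset}\omega_{\mathcal I}(\zeta)\,e^{-z|\mathcal I|}}.\tag{11}$$
Each left endpoint contributes a factor $O(\zeta)$, so the order of $\omega_{\mathcal I}$ is at least the number of intervals in $\mathcal I$. If no interval contains $0$ or $b$, then
$$\omega_{\mathcal I}=(1+O(\zeta))\prod_{I\in\mathcal I}\big(-\nu\lambda^2p^2\zeta^3\,w(I)\big),\qquad w(I)=\exp\Big(-\int_I(\nu+\lambda g(x))\,dx\Big).\tag{12}$$

**Placement of the atoms.** Let $X_1,\dots,X_k$ be nonempty subsets of $\{0,\dots,Z-1\}$, and let $0\le y<Z$ be an integer. A *solution* is a tuple $\xi\in X_1\times\dots\times X_k$ with sum $y$. For an integer $\Gamma\ge1$, put
$$B=5k,\qquad M=\Gamma ZB^{2k+1},\qquad h=\frac b{(2k+1)M}.$$
For $1\le j\le2k$, cluster $j$ consists of the atoms
$$(jM+ZB^j+\xi)\,h,$$
where the *offset* $\xi$ is $0$ for odd $j$ and ranges over $X_{j/2}$ for even $j$. Cluster $j$ lies in $(jMh,(j+1)Mh)$, and $K=1+k+\sum_i|X_i|$.

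Let $I_i(\xi_i)$ be the interval from the atom of cluster $2i-1$ to the point $(2iM+ZB^{2i}+\xi_i)h$. For every solution, these $k$ intervals have total length
$$t^*=\Big(kM+Z\sum_{j=1}^{2k}(-1)^jB^j+y\Big)h.$$
The last two terms in the bracket add up to a number between $1$ and $2M/5$. Therefore $[t^*-h,t^*+h]\subset[b/3,b/2]$.

**Lemma 3.** *Let $d=3k+s+\iota$. Then*
$$G^{(d)}(t^*+)-G^{(d)}(t^*-)=-\Theta\sum_{\text{solutions }\xi}e^{-\theta(\xi)},\tag{13}$$
*where $0\le\theta(\xi)\le(\nu+\lambda)/\Gamma$ and*
$$\Theta=\lambda^s\rho\,e^{-\nu b}(\nu\lambda^2p^2)^k\prod_{i=1}^kw(I_i(0))\ \ge\ K^{-O(k)}.$$

*Proof.* Expand the reciprocal of the denominator in (11) as a geometric series. Consider a product $\omega_{\mathcal I_1}\omega_{\mathcal I_2}\cdots$ of order at most $3k$ whose intervals have total length $t^*$. It has at most $3k$ intervals, counted with multiplicity.

Let $n_j$ be the number of right endpoints in cluster $j$ minus the number of left endpoints there. Let $n_0$ and $n_b$ count the intervals starting at $0$ and ending at $b$, respectively. Let $\Xi$ be the sum of the offsets of right endpoints minus that of left endpoints, where $0$ and $b$ have offset zero. Equating the total length with $t^*$ gives
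$$M\Big(\sum_{j=1}^{2k}jn_j+(2k+1)n_b-k\Big)+Z\sum_{j=1}^{2k}\big(n_j-(-1)^j\big)B^j+(\Xi-y)=0.$$
Since $|\Xi-y|<(3k+1)Z<BZ$, reduction modulo $BZ$ gives $\Xi=y$. Since $|n_j-(-1)^j|\le3k+1<B$, successive reductions modulo $ZB^2,\dots,ZB^{2k+1}$ give $n_j=(-1)^j$ for $1\le j\le 2k$. The equation then forces $n_b=0$. There are equally many left and right endpoints, so $n_0=0$ as well.

Thus (12) applies, and each interval contributes order $3$. Every odd cluster contains a left endpoint and every even cluster a right endpoint. Hence there are exactly $k$ intervals, and the order is exactly $3k$. The interval starting in cluster $2k-1$ must end in cluster $2k$, the one starting in cluster $2k-3$ must then end in cluster $2k-2$, and so on. The intervals are therefore $I_1(\xi_1),\dots,I_k(\xi_k)$, and $\xi$ is a solution because $\Xi=y$.

Conversely, the intervals of a solution are disjoint. Each ordered partition of them into $j$ nonempty families thus occurs once in the geometric series, with sign $(-1)^j$. The sum of these signs is the coefficient of $\varepsilon_1\cdots\varepsilon_k$ in $\prod_i(1+\varepsilon_i)^{-1}$, which is $(-1)^k$. Consequently, the part of the reciprocal with delay $t^*$ is
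$$\Big(\zeta^{3k}(\nu\lambda^2p^2)^k\sum_{\text{solutions }\xi}\ \prod_iw(I_i(\xi_i))+O(\zeta^{3k+1})\Big)e^{-zt^*}.$$

By (11), $c_{d+1,t^*}$ equals the right-hand side of (13), where $\theta(\xi)$ is the integral of $\nu+\lambda g$ over $\bigcup_i\big(I_i(\xi_i)\setminus I_i(0)\big)$. This set has length at most $kZh\le1/\Gamma$. Lemma 2 identifies $c_{d+1,t^*}$ with the jump. Finally, $p\ge1/(2K)$ and $\prod_iw(I_i(0))\ge e^{-(\nu+\lambda)b}$, which gives the bound on $\Theta$. ∎

**Lemma 4.** *The sum in (13) can be recovered in polynomial time, within any fixed positive error, from $O(k)$ values of $G$ at rational horizons in $[b/3,b/2]$. It suffices to know these values within $2^{-L}$, where*
$$L=O\big(k\log(Z\Gamma)+k^2\log K\big).\tag{14}$$
*The horizons, atoms, and masses have at most $L$ bits.*

*Proof.* All boundaries, and hence all delays, are multiples of $h$. Also $R=O(K)$. By Lemma 2, $G$ is of class $C^{d+1}$ on $(t^*-h,t^*)$ and on $(t^*,t^*+h)$, with $|G^{(d+1)}|\le K^{O(k)}$.

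Let $\eta=hK^{-c_1k}$ for a large integer constant $c_1$. By the mean value theorem, the $d$th difference quotient at the nodes $t^*+\eta,\dots,t^*+(d+1)\eta$ differs from $G^{(d)}(t^*+)$ by at most $(d+1)\eta K^{O(k)}$. The same holds on the left of $t^*$. For large $c_1$, this error is an arbitrarily small multiple of $\Theta$.

Errors in the function values are amplified by at most $(2/\eta)^d$. Since $K>2k$, we have $\log(1/\eta)=O(\log(Z\Gamma)+k\log K)$, so (14) suffices. It remains to divide by $-\Theta$, which is an explicit expression in rationals and their exponentials. ∎

**Theorem 1.** *Fix $s\ge1$, positive rationals $\lambda,\mu,b$, and $G\in\{G_v,G_a,G_w\}$. Consider computing $G(\tau)$ within $2^{-L}$ for the initially empty $M/M/s+G$ queue, given $\tau\in[b/3,b/2]$ and a patience law with $K$ atoms in $(0,2b]$.*

*(a) The problem is #P-hard under polynomial-time Turing reductions.*

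*(b) Under ETH, there is $c>0$ such that it cannot be solved in time $(KL)^{O(1)}2^{c\sqrt{L\log K}}$. Moreover, it cannot be solved in time $2^{o(\sqrt{L\log L})}$ on instances with $K\le L$. For any fixed rational $\gamma\in(0,1)$, it cannot be solved in time $2^{o(L^{(1+\gamma)/2})}$ on instances with $K\le2^{L^\gamma}$.*

*(c) Under SETH, it cannot be solved in time $N^{1-\varepsilon}(KL)^{O(1)}$ for any $\varepsilon\in(0,1)$.*

*Proof.* (a) Given items $a_1,\dots,a_n$ and a target $y$, take $k=n$, $X_i=\{0,a_i\}$, and $Z=1+y+\sum_ia_i$. Then $K=3n+1$. There are at most $2^n$ solutions, so for $\Gamma=\lceil4(\nu+\lambda)\rceil2^n$ the sum in (13) is within $1/4$ of their number. By Lemma 4, we recover this number by rounding, with $L$ polynomial in the input length. Now apply (F1).

For (b) and (c), split the $n$ items into $k=\lceil n/j\rceil$ groups of size at most $j$. Let $Z=y+1$ and $\Gamma=1$, and let $X_i$ be the set of subset sums of group $i$ that do not exceed $y$. Then $K=O(k2^j)$. The sum in (13) is zero if the instance has no solution, and is at least $e^{-(\nu+\lambda)}$ otherwise. Lemma 4 therefore decides Subset Sum.

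(b) By (F2), we may assume $\log Z=O(n)$. If $\frac12\log n\le j\le n$, then $\log K=O(j)$, and (14) becomes $L=O(n^2/j)$.

First take $j=\lceil\frac12\log n\rceil$ and $L$ a large constant multiple of $n^2/\log n$. Then $K=O(n^{3/2})$, so $K\le L$ for large $n$, and
$$\sqrt{L\log K}\le\sqrt{L\log L}=O(n).$$
An algorithm violating either of the first two claims, with $c$ small enough, would contradict (F2).

Next take $j=\lceil n^{2\gamma/(1+\gamma)}\rceil$ and $L$ a large constant multiple of $n^{2/(1+\gamma)}$. Then $\log K\le L^\gamma$, the instance is built in time $2^{o(n)}$, and $L^{(1+\gamma)/2}=O(n)$. This gives the third claim.

(c) Take $j=\lceil\sqrt n\rceil$. Then $K=2^{o(n)}$, the precision $L$ is polynomial in $n$ and $\log Z$, and
$$N\le1/h=2(2k+1)(5k)^{2k+1}Z=2^{o(n)}y.$$
The assumed algorithm would solve Subset Sum in time $O(y^{1-\varepsilon/2}2^{o(n)})$, contradicting (F3). ∎

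### 4.2 Matching Upper Bounds

We return to a general MAP and an initial level $a<b$. Here $\mathrm{poly}$ denotes a polynomial in $m,s,\Lambda,K,L$. The algorithm computes $G_r$ directly and inverts only the transform of the smooth remainder $H_r$. We first show that transform values are inexpensive.

**Lemma 5.** *For $\operatorname{Re}z\ge1$, the value $\hat G(z)$ can be computed in time polynomial in $m,s,\Lambda,K,L$, in $|z|$, and in the number of bits required.*

*Proof.* Choose $W(0)$ freely, find $v$ and $U(0)$ from (2), and propagate (1) through the regimes. The left-hand side of (3) minus its right-hand side is an affine function of $W(0)$, and we need its zero. Its coefficients involve resolvents of norm at most $1$ and products of $\bar K$ matrix exponentials with arguments of norm $O(|z|+\Lambda)$. They can be computed by Gaussian elimination and Taylor series within the stated time. It therefore suffices to show that the linear part $T$ of this affine function satisfies $\|T^{-1}\|\le1+\Lambda$.

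Remove all inhomogeneous terms, and let $w_*$ be the maximum of $\|W\|$ on $[0,x_{\bar K}]$. By variation of constants, an entry of $U(x)$ is the expectation of $e^{-zt_1}$ times an entry of $W(V(t_1^-))$, or times zero if the passage occurs at $t_1$ in the case of $G_a$. Here $t_1$ is the first jump epoch of $V$. Jumps occur at rate at most $\Lambda$, so
$$\|U(x)\|\le\frac{\Lambda}{\Lambda+1}\,w_*.$$
By the second equation of (1), $W(x)$ is a convex combination of $W(x_{\bar K})$ and values of $U$. Also $\|W(x_{\bar K})\|\le\|U(x_{\bar K})\|+\|TW(0)\|$, because $\|\nu(z+\nu-E)^{-1}\|\le1$. Hence $w_*\le\frac\Lambda{\Lambda+1}w_*+\|TW(0)\|$, which gives $\|W(0)\|\le(1+\Lambda)\|TW(0)\|$. ∎

For real $z$, the quantity $z\hat G(z)$ is the probability of interest at an exponential horizon of rate $z$. The hardness in Theorem 1 thus disappears for an exponential horizon of fixed rate $z\ge1$.

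**Theorem 2.** *For the $MAP/M/s+G$ queue with the normalization of Section 3, each of $G_v(\tau)$, $G_a(\tau)$, and $G_w(\tau)$ can be computed within $2^{-L}$ in time*
$$\mathrm{poly}\cdot\min\big\{2^{O(\sqrt{L\log K})},\ N\big\}.$$

*Proof.* Fix an integer $r$ with $1\le r\le L$.

We first compute the coefficients $c_{q,u}$ with $q\le r$ to $\mathrm{poly}$ bits, working modulo $\zeta^{r+1}$. It suffices to iterate (5) $r$ times, to keep $r$ terms of each resolvent series and of (7), and to keep $\mathrm{poly}$ Taylor terms of $\Phi_l$ and $\Psi_l$. This takes $\mathrm{poly}$ additions and multiplications in $\mathcal A_R$. The operands have norm at most $2^{\mathrm{poly}}$, so $\mathrm{poly}$ guard bits control the rounding errors. All delays lie in $\Sigma_r$ and are stored exactly. The cost is therefore $\mathrm{poly}\cdot|\Sigma_r|^2\le\mathrm{poly}\cdot K^{O(r)}$.

Alternatively, the operands are polynomials in $\zeta$ and $e^{-z/N}$, of degrees at most $r$ and $2rN$. With fast polynomial multiplication, the cost is $\mathrm{poly}\cdot N$, since $\log N=O(KL)$.

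We next compute $H_r(\tau)$. Let $\sigma=\lceil L+(2r+1)\log R\rceil+5$ and $z_j=\sigma+\mathrm i\pi j$. By (8), Poisson summation with period $2$ applies to $e^{-\sigma t}H_r(t)$. As $\tau\le1$, it gives
$$H_r(\tau)=\frac12\sum_{j\in\mathbb Z}e^{z_j\tau}\hat H_r(z_j)-\sum_{n\ge1}e^{-2\sigma n}H_r(\tau+2n).$$
By (8), the second sum is smaller than $2^{-L-2}$ in absolute value. The terms with $|j|>j_0$ in the first sum contribute at most $e^\sigma R^{2r+1}j_0^{-r}$. This is below $2^{-L-2}$ for some
$$j_0=R^{O(1)}\,2^{O(L/r)}.$$
At the remaining nodes we need $\hat H_r=\hat G-\hat G_r$ to $\mathrm{poly}$ bits. We obtain $\hat G$ from Lemma 5 and $\hat G_r$ from the coefficients. Finally, we add $G_r(\tau)$.

The total time is
$$\mathrm{poly}\cdot\min\{K^{O(r)},N\}\cdot2^{O(L/r)}.$$
The choices $r=\lceil\sqrt{L/\log K}\rceil$ and $r=L$ give the two bounds. ∎

For the fixed queue of Theorem 1 and $K\le L$, the optimal worst-case time under ETH is therefore $2^{\Theta(\sqrt{L\log L})}$. For $K\le2^{L^\gamma}$ with fixed rational $\gamma\in(0,1)$, it is $2^{\Theta(L^{(1+\gamma)/2})}$.

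## 5 Examples

### 5.1 A Single Pair of Atoms

Let $s=\lambda=\mu=b=1$, and let the patience time equal $0.35$, $0.75$, and $1$ with probabilities $1/4$, $1/4$, and $1/2$. The system starts empty. The intervals in (11) have lengths $0.25$, $0.35$, $0.4$, $0.65$, $0.75$, and $1$. The delay $0.4$ can thus arise only from $[0.35,0.75]$, on which $g=3/4$.

By (11) and (12), the first passage distribution $1-G_v$ has three continuous derivatives at $t=0.4$, and its fourth derivative jumps there by $e^{-1.7}/16\approx0.0114$. The location of the jump is the time that the virtual waiting time takes to descend from one atom to the other.

### 5.2 Exponentially Many Breakpoints

In Lemma 3, take $X_i=\{0,2^{i-1}\}$, $Z=2^k$, and $\Gamma=1$. The patience law does not depend on $y$, and each $y<2^k$ has exactly one solution. Hence a law with $K=3k+1$ atoms makes $G$ non-analytic at $2^{(K-1)/3}$ distinct points of $[b/3,b/2]$. Without any complexity assumption, a piecewise analytic description of $G$ therefore needs exponentially many pieces. By contrast, the stationary density obtained in [4] has at most $K+1$ analytic pieces.

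## 6 Conclusions

For discrete patience times, computing the upward first passage probabilities of [4] to a prescribed number of bits is #P-hard, already with Poisson arrivals and one server. The same holds for the transient distribution of the virtual waiting time. Under ETH, the worst-case cost of $L$ bits is $2^{\Theta(\sqrt{L\log K})}$, up to factors polynomial in $K$, $L$, the model dimensions, and the normalized rates.

The hard instances have finely spaced atoms, and this is necessary. On a grid of spacing $1/N$, the cost is linear in $N$ up to the same polynomial factors, and this exponent is optimal under SETH. We have not determined the constant in the exponent $\sqrt{L\log K}$, nor the complexity for patience laws with bounded smooth densities.
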